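# Test-time Adaptation without Convexity via Multi-scale Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual test-time adaptation updates a deep network on a drifting unlabeled stream. Its dynamic regret guarantee assumes a convex loss, and without some assumption even one round is computationally intractable. We show that convexity can be replaced by a property of the *shift*. If the corruption can be absorbed into the weights, the loss landscape is transported, and the source model provides a minimizer at time zero. When the transport preserves ratios of volumes, as it does under affine input drift, we give a polynomial-time algorithm that stays near the *global* minimum of an arbitrary Lipschitz loss with a bounded low-loss region. At drift rate $\delta$, its dynamic regret is $\widetilde O(T\delta^{1/3}+\sqrt T)$ up to problem-dependent factors, which is the optimal rate of the convex case. No curvature condition, mixing bound or optimization oracle is used. The algorithm is a Metropolis walk whose run lengths follow a geometric schedule, which prevents estimation errors from accumulating. We also show that its tolerance to misspecification is nearly optimal, and that exponentially many loss evaluations are needed if the volume condition is dropped.

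## 1 Introduction

A deployed model rarely keeps seeing the distribution on which it was trained. A camera loses contrast, a lens drifts out of focus, and the channels of a sensor array slowly mix. *Test-time adaptation* (TTA) responds by minimizing a label-free loss on the incoming data, such as prediction entropy [22].

Zhang, Xie, Yao and Sugiyama [24] studied this problem when the distribution keeps moving and each batch is small. Their algorithm, Ada-ReAlign, matches the mean and covariance of the features to a sketch of the source. They state a dynamic regret of $O(T^{2/3}V_T^{1/3})$, where $V_T$ is the variation of the loss. This guarantee assumes convexity in the parameters, whereas their experiments use a ResNet. This raises a basic question: *can an efficient algorithm keep a deep network globally aligned?*

Their setting has two features that general non-convex optimization lacks. The source model matches its own sketch, so the learner starts at a global minimizer. Moreover, alignment presumes that a change of weights can undo the shift. The current loss is then the source loss written in unknown, moving coordinates.

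Exploiting this is not immediate. The learner sees the landscape only up to an error $\sigma$, caused by small samples and stale data. A deep network can have long curved valleys whose slope is invisible at this resolution, and the drift can carry the learner along them. Each epoch may then add a loss of order $\sigma$, so that nothing is guaranteed after $1/\sigma$ epochs. Restarting from the source does not help once the environment has moved far away.

We prove that this accumulation can be prevented. Our contributions are the following.

1. **Errors need not accumulate.** With $p$ parameters and any fixed $\alpha>0$, adversarial errors of size $\sigma$ in each of $K$ epochs cost $\widetilde O(p^{1+\alpha}\sigma)$ in place of $K\sigma$, using polynomially many evaluations (Theorem 1).
2. **The convex rate holds without convexity.** A two-layer algorithm, Ada-Relax, attains it without knowing the drift rate (Theorem 2). A base learner with a suitable window also stays in the low-loss component of the source model, which bounds the classification risk (Corollary 1).
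3. **The conditions are needed.** The rate in $\delta$ is optimal, and a factor of about $p$ on misspecification is unavoidable for efficient algorithms. One abrupt shift, or one transport that distorts volume ratios, makes the problem exponentially hard (Theorem 3).

**Organization.** Section 2 reviews earlier work. Section 3 gives the algorithm and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Work

**Adaptation in Non-stationary Environments.** The rate $T^{2/3}V_T^{1/3}$ for convex losses is due to Besbes, Gur and Zeevi [4]. Other guarantees use strong convexity [6] or local conditions on a proxy gradient [25]. Liu and Mou [14] consider near-identity linear changes of variables, within a strongly convex basin. For the two-moment loss, a free affine output layer can be fitted in closed form [20], but this device is specific to that loss and that layer.

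**Online Non-convex Learning.** Existing general guarantees concern approximate stationarity [10], call an offline global optimizer [19], or maintain distributions over the whole domain that need not be efficiently samplable [11, 13]. To our knowledge, ours is the first polynomial-time bound on global dynamic regret that places no such condition on the shape of the landscape.

**Random Walks on Perturbed Landscapes.** Random walks are known to tolerate uniform errors of the order of their temperature, given convexity [3] or a restricted Cheeger constant [23]. We use the same choice of temperature. The closest result without isoperimetry is by Guo, Tao and Chen [9]. They show that annealed Langevin dynamics follows a curve of measures in time proportional to its Wasserstein action. That analysis uses exact scores. A uniformly small error can shift mass between wells, so it does not leave the action under control.

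Saloff-Coste and Zúñiga [18] observed that alternating between reversible chains with comparable stationary laws can be unstable. Our main tool, Lemma 1, shows that a suitable schedule restores stability in $L^2$ without any spectral gap. The proof borrows the standard descent inequality for gradient steps [2], comparison of Dirichlet forms along paths [7], and overlap of nearby proposals [15].

## 3 Algorithm and Theory

We formulate the problem, verify its assumptions for representation alignment, and then present the algorithm and its analysis.

### 3.1 Problem Formulation

Models are indexed by $\theta\in\mathbb R^p$, and $\theta_0$ is the source model. The environment fixes laws $\mathcal D_s$, $s\in[0,T]$, in advance. In round $t\in\{1,\dots,T\}$ the learner receives an independent batch $S_t\sim\mathcal D_t$ and outputs $\theta_t$. The loss $\ell(\theta;S)\in[0,1]$ is continuous in $\theta$. Put $L_s(\theta)=\mathbb E_{S\sim\mathcal D_s}\ell(\theta;S)$ and

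$$
\text{D-Regret}=\mathbb E\sum_{t=1}^T\Big(L_t(\theta_t)-\inf_{\theta\in\mathbb R^p}L_t(\theta)\Big).
$$

Throughout, $G,R,\kappa,v\ge1$, $h,\delta\in(0,1]$, $\eta\in[0,1]$ and $\Theta=\{\|\theta\|\le R\}$. We write $\mathcal C(u)$ for the connected component of $\theta_0$ in $\{L_0<L_0(\theta_0)+u\}$.

**Definition 1.** A *$(\kappa,v)$-transport* of a set $\mathcal C$ is a jointly continuous family of bijections $M_s:\mathbb R^p\to\mathbb R^p$, with $M_0$ the identity, such that

- (T1) $M_s$ and $M_s^{-1}$ are $\kappa$-Lipschitz;
- (T2) $\|M_sx-M_{s'}x\|\le v|s-s'|$ for $x\in\mathcal C$;
- (T3) $M_s$ multiplies all volumes by one factor, which may depend on $s$.

**Assumption 1.** The point $\theta_0$ minimizes $L_0$, and each $\ell(\cdot;S)$ is $G$-Lipschitz on $\Theta$.

**Assumption 2.** $|L_s(\theta)-L_{s'}(\theta)|\le\delta|s-s'|$ for all $\theta\in\Theta$.

**Assumption 3.** Some unknown $(\kappa,v)$-transport of $\mathcal C(h)$ satisfies $M_s\mathcal C(h)\subseteq\Theta$ and $|L_s(M_sx)-L_0(x)|\le\eta$ for all $s$ and $x$.

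Thus $M_sx$ behaves at time $s$ as $x$ did on the source, up to a misspecification $\eta$. The loss may have plateaus, degenerate minimizers and any number of spurious minima.

### 3.2 Representation Alignment as a Transported Landscape

The loss of [24] compares the feature mean and covariance with their source values:

$$
\|\mu_s(\theta)-\mu_0\|^2+\lambda\|\Sigma_s(\theta)-\Sigma_0\|_F^2. \tag{1}
$$

Given the features $z_1,\dots,z_4$ of four independent inputs, an unbiased estimate of (1) is

$$
\langle z_1-\mu_0,z_2-\mu_0\rangle+\lambda\big\langle\tfrac12(z_1-z_2)^{\otimes2}-\Sigma_0,\ \tfrac12(z_3-z_4)^{\otimes2}-\Sigma_0\big\rangle. \tag{2}
$$

Let the features be $\psi(\mathbf W\mathbf x,\zeta)$, where $\theta=(\mathbf W,\zeta)$ and $\psi$ is *any* bounded, locally Lipschitz map. For example, $\psi$ may be a deep ReLU network with clipped outputs. Including a constant coordinate in $\mathbf x$ covers biases and affine shifts. To keep the low-loss region bounded, add to (2) the barrier

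$$
\min\{1,(\|\mathbf W\mathbf x_1\|+\|\zeta\|-\rho)_+\},
$$

with $\rho$ large enough that it vanishes for the source model on source data. Rescale the sum affinely to $[0,1]$.

**Proposition 1.** *Suppose the source inputs are bounded and have a nonsingular second moment. Let the inputs at time $s$ be distributed as $A_s\mathbf x$, where $A_0=I$, $\|A_s\|\le\kappa$, $\|A_s^{-1}\|\le\kappa$ and $\|A_s-A_{s'}\|\le\omega|s-s'|$. For small enough $\omega$, Assumptions 1–3 hold with $\eta=0$, $\delta=GR\omega$ and $v=\max\{1,\kappa^2R\omega\}$. The constants $G,R,h$ do not depend on $T$ or $\omega$.*

This covers gradual changes of brightness and contrast, channel mixing, rotations of the input space and invertible blur. The barrier is nonnegative, so a regret bound for this loss also bounds the cumulative value of (1).

### 3.3 Multi-scale Relaxation

**Base Learner.** Time is divided into $K$ epochs. After epoch $k$ the learner receives a function $\widehat F_k$, accurate to within $\sigma$, and runs a lazy Metropolis walk [16] on it. Fix $\alpha>0$ and set

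$$
\Lambda=15\lceil\kappa^2p\rceil,\qquad B=\lceil(4\Lambda)^\alpha\rceil,\qquad \beta=\frac1{4B\sigma},\qquad r=\frac{\sigma}{\kappa G},
$$

$$
\Gamma=15\lceil\kappa^2pv/r\rceil,\qquad q_j=4B\Gamma^2(4B\Lambda)^{2j}\quad(j\ge0).
$$

Each $Z$ below is a fresh uniform draw from $[-r/\sqrt p,\,r/\sqrt p]^p$.

> **Algorithm 1** Multi-scale Relaxation
>
> 1. Set $\theta\leftarrow\theta_0+Z$.
> 2. For $k=1,\dots,K$:
>    - Deploy $\widehat\theta_k=\theta$ during epoch $k$, then receive $\widehat F_k$.
>    - Repeat $\sum_{j:\,B^j\mid k}q_j$ times: draw $Z$, and set $\theta\leftarrow\theta+Z$ with probability $\frac12\min\{1,e^{\beta(\widehat F_k(\theta)-\widehat F_k(\theta+Z))}\}$.

The run of length $q_j$ repairs the damage done during the preceding $B^j$ epochs, including that done by the shorter runs. With $J=\lfloor\log_BK\rfloor$, the total number of steps is

$$
Q=\sum_{j=0}^J\lfloor K/B^j\rfloor q_j\le2q_0K(16B\Lambda^2)^J\le2q_0K^{2+2/\alpha}. \tag{3}
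$$

**Meta Learner.** Like Ada-ReAlign, Ada-Relax keeps one base learner for each window $n\in\{1,2,4,\dots\}$ with $n\le T$. Its epochs have $n$ rounds, and $\widehat F_k$ is the average of $\ell(\cdot;S_t)$ over epoch $k$. It runs Algorithm 1 with $nv$ in place of $v$ and with $\sigma=5\Delta_n$, where

$$
\Delta_n=\sqrt{H_0/n},\qquad H_0=p\log(3GRT)+\log(2T^2).
$$

If $5\Delta_n>1$, it stays at $\theta_0$. Hedge [8] weights the base learners by their losses on $S_t$. The output is *sampled* from these weights, since averaging models is unsafe without convexity.

### 3.4 Theoretical Analysis

The central result allows adversarial errors. The notation $\widetilde O$ hides constants depending on $\alpha$ and logarithms of the parameters.

**Theorem 1.** *Let $F$ be continuous on $\mathbb R^p$ and $G$-Lipschitz on $\Theta$, with $F(\theta_0)=0$. For $\sigma,\xi\in(0,1]$ put*

$$
H=p\log(R\sqrt p/r),\qquad \varepsilon=16B\sigma\big(H+\log(2Q^2/\xi)\big)=\widetilde O\big((\kappa^2p)^\alpha p\,\sigma\big).
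$$

*Suppose the component $\mathcal C$ of $\theta_0$ in $\{F<\varepsilon\}$ lies in $\Theta$. Let $(M_s)_{s\in[0,K]}$ be a $(\kappa,v)$-transport of $\mathcal C$, and let $\widehat F_1,\dots,\widehat F_K$ be fixed measurable functions with*

$$
|\widehat F_k(M_sx)-F(x)|\le\sigma\qquad(x\in\mathcal C,\ s\in[k-1,k]). \tag{4}
$$

*Then, with probability at least $1-\xi$, Algorithm 1 satisfies $M_s^{-1}\widehat\theta_k\in\mathcal C$ for all $k\le K$ and all $s\in[k-1,k]$.*

The number of epochs enters $\varepsilon$ only through a logarithm. The proof finds convexity in the space of test functions, where a Metropolis step is a gradient step on a convex quadratic, the Dirichlet form. A long run makes this form small. The drift and the shorter runs barely change a function whose form is small, so their accumulated effect is erased. The walk never has to mix.

**Theorem 2.** *Under Assumptions 1–3, Ada-Relax evaluates $\ell$ at most $\mathrm{poly}(p,\kappa,G,v)\,T^{4+2/\alpha}$ times and satisfies*

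$$
\text{D-Regret}\le\widetilde O\Big(h^{-1}(\kappa^2p)^{\alpha}\,p\,\big[T(p\delta)^{1/3}+T\eta+\sqrt{pT}\,\big]\Big).
$$

*It does not need to know $\delta$, $\eta$ or $h$.*

With the variation budget $V_T=\delta T$, the first term is of order $T^{2/3}V_T^{1/3}$. By Proposition 1, the rate stated in [24] therefore holds for deep networks under gradual affine drift.

If $\theta_0$ is not a minimizer, the same proof applies with $L_0(\theta_0)$ as the comparator. This covers entropy and other self-supervised losses. It also covers supervised losses when the batches carry labels.

The stated goal of [24] is the classification risk $\mathcal R_t$, which their theorem does not bound. In Proposition 1, if the corruption preserves labels, then $\mathcal R_s(M_sx)=\mathcal R_0(x)$.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $\eta=0$, and $\mathcal R_s\circ M_s=\mathcal R_0$. Let $n$ be the largest window with $n\delta\le\Delta_n$. There is*

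$$
\varepsilon=\widetilde O\big((\kappa^2p)^\alpha p\,[(p\delta)^{1/3}+\sqrt{p/T}\,]\big)
$$

*such that, if $\varepsilon\le h$, the base learner with window $n$ satisfies, with probability at least $1-2/T$,*

$$
\max_{t\le T}\mathcal R_t(\theta_t)\le\sup_{x\in\mathcal C(\varepsilon)}\mathcal R_0(x).
$$

**Remark 1 (Alignment and Accuracy).** The right side is determined by the source and by $\varepsilon$. Aligned but wrong models, such as those that permute the classes, do no harm unless a low-loss path joins them to $\theta_0$. Some condition of this kind is unavoidable, since rotating an isotropic source leaves the unlabeled stream unchanged.

**Remark 2 (The Schedule Must Grow).** Take $p=\kappa=G=v=1$, $\theta_0=0$, $F(x)=|x|/K$, $M_sx=x+s$, $\widehat F_k(\theta)=|\theta-k|/K$ and $\sigma\in[1/K,1]$. Each step has length at most $1$ and conditional mean at most $\beta r^2/K\le1/K$ in absolute value. After $Q$ steps, $\mathbb E|\theta|\le1+Q/K+\sqrt Q$. Any schedule with $Q=o(K^2)$ therefore ends with expected loss $1-o(1)$. The exponent in (3) approaches this limit as $\alpha$ grows.

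## 4 Lower Bounds

We ask four questions. **Q1:** Is the rate in $\delta$ optimal? **Q2:** Is the factor $p$ necessary? **Q3:** Can (T3) be dropped? **Q4:** Can a total variation budget replace Assumption 2?

A *$Q$-query algorithm* accesses the losses of the current and past rounds through their values and derivatives at no more than $Q$ points in total. Its outputs count as queries, and it may be randomized.

**Theorem 3.** *Let $T\ge2(p+1/\delta)$. In (b)–(d), let $3\log(2pQ)\le p$.*

*(a) For $p=2$, every algorithm has regret $\Omega(T\delta^{1/3})$ on some stream satisfying Assumptions 1–3 with $\eta=0$, $\kappa=1$ and constant $G,R,v,h$.*

*(b) For $0<\eta\le1/2$, every $Q$-query algorithm has regret $\Omega(T\min\{1,p\eta/\log(2pQ)\})$ on some noiseless stream satisfying Assumptions 1–3 with $\kappa=1$, constant $G,h$, and $R,v=O(\sqrt p)$.*

*(c) For $0<\eta\le1$, every $Q$-query algorithm has regret at least $T/4$ on some noiseless stream satisfying every assumption except (T3), with $\kappa=9$, constant $G,h$, and $R=v=12/\eta$.*

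*(d) Every $Q$-query algorithm has regret at least $T/4$ on some noiseless stream with $\sum_t\sup_\theta|L_t-L_{t-1}|\le1/2$ that satisfies Assumptions 1 and 3 with $\eta=0$ and the other constants of (b).*

Part (b) matches the $\eta$ term of Theorem 2 up to $p^\alpha$ and logarithms. In part (c), take $\eta$, $\delta$ and $1/T$ to be sufficiently small inverse polynomials in $p$. With (T3), polynomially many evaluations give vanishing average regret. Without it, $e^{\Omega(p)}$ evaluations are required. Part (d) shows that the landscapes we track cannot be efficiently optimized from scratch.

## 5 Conclusion

A trained model can be kept near the global optimum in polynomial time on landscapes where retraining is intractable. It suffices that the shift slowly transports the landscape, with bounded distortion and without changing volume ratios.

The result is theoretical. The polynomial has high degree, the Lipschitz constant of a deep network can be large, and we report no experiments. We have not shown that the power of $p$ multiplying $\delta^{1/3}$ is optimal. It also remains open whether a different algorithm can achieve Theorem 1 with a cost per epoch that does not grow with $K$.

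# Appendix

## A Upper Bounds

Put $a=\beta\sigma=1/(4B)$. Since $B\ge2$, we have $a\le1/8$.

### A.1 Stability of Multi-scale Products

Let $\nu$ be a $\sigma$-finite measure, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. For $k\le K$, let $\nu_k$ be a measure with $e^{-a}\nu\le\nu_k\le e^a\nu$, with norm $\|\cdot\|_k$ and inner product $\langle\cdot,\cdot\rangle_k$. Let $P_k$ be self-adjoint on $L^2(\nu_k)$ with $0\preceq P_k\preceq I$, and put $\mathcal E_k(f)=\langle f,(I-P_k)f\rangle_k$.

**Lemma 1.** *Let $D_1,\dots,D_K$ be linear operators. Suppose that for all $i,k$ and $f$,*

$$
\mathcal E_i(f)\le\Lambda^2\mathcal E_k(f),\qquad\|D_kf-f\|^2\le\Gamma^2\mathcal E_k(f). \tag{5}
$$

*With $Q_k=\sum_{j:\,B^j\mid k}q_j$, we have $\|D_1P_1^{Q_1}\cdots D_kP_k^{Q_k}\|^2\le e^{J+1}$ for every $k\le K$.*

*Proof.* Write $P=P_k$. Expanding both sides gives

$$
\|u-f\|_k^2+\mathcal E_k(f)-\|Pu-f\|_k^2-\mathcal E_k(Pu)=\mathcal E_k(u-f)+\langle(I-P)u,P(I-P)u\rangle_k\ge0 .
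$$

Apply this to $u,Pu,\dots,P^{q-1}u$ and sum. Since $\mathcal E_k(P^iu)$ is non-increasing in $i$,

$$
\|P_k^qu-f\|_k^2+q\,\mathcal E_k(P_k^qu)\le\|u-f\|_k^2+q\,\mathcal E_k(f). \tag{6}
$$

A *block of level $j$* is a set $I=\{mB^j+1,\dots,(m+1)B^j\}\subseteq\{1,\dots,K\}$. With $k=\max I$, define recursively

$$
W_I=A_IP_k^{q_j},\qquad A_I=\begin{cases}D_k,&j=0,\\ W_{I_1}\cdots W_{I_B},&j\ge1,\end{cases}
$$

where $I_1,\dots,I_B$ are the sub-blocks of level $j-1$ in increasing order. Let $\mathcal E=\max_k\mathcal E_k$. We prove by induction on $j$ that, for all $u$ and $f$,

$$
\|W_Iu-f\|^2\le e^{1/B}\big(\|u-f\|^2+q_j\mathcal E(f)\big). \tag{7}
$$

First we claim that, for every $y$,

$$
\|A_Iy-y\|^2\le a\,q_j\,\mathcal E_k(y). \tag{8}
$$

For $j=0$ this is (5), because $aq_0=\Gamma^2$. For $j\ge1$, apply (7) with $f=y$ successively to $I_B,\dots,I_1$, starting from $u=y$. This gives

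$$
\|A_Iy-y\|^2\le eBq_{j-1}\mathcal E(y)\le4B\Lambda^2q_{j-1}\mathcal E_k(y)=aq_j\mathcal E_k(y).
$$

Now take $y=P_k^{q_j}u$. By (8), the Cauchy–Schwarz inequality and (6),

$$
\begin{aligned}
\|W_Iu-f\|^2&\le\Big(e^{a/2}\|y-f\|_k+\sqrt{aq_j\mathcal E_k(y)}\Big)^2\\
&\le(e^a+a)\big(\|y-f\|_k^2+q_j\mathcal E_k(y)\big)\\
&\le e^{3a}\big(\|u-f\|^2+q_j\mathcal E(f)\big).
\end{aligned}
$$

This proves (7). Taking $f=0$ gives $\|W_I\|^2\le e^{1/B}$, *whatever the length of $I$*.

Finally, split $\{1,\dots,k\}$ into consecutive blocks according to the base-$B$ expansion of $k$, largest first. There are fewer than $B(J+1)$ blocks. A block of level $j$ in this splitting contains no multiple of $B^{j+1}$, so $W_I$ includes all $Q_i$ steps of each epoch $i\in I$. The product in the lemma is therefore the product of these $W_I$. ∎

### A.2 Proof of Theorem 1

We view the iterate in source coordinates and verify (5).

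**Step 1: Localization.** Put $U=F$ and $U_k=\widehat F_k\circ M_k$ on $\mathcal C$, and put $U=U_k=\varepsilon$ elsewhere. Since $F=\varepsilon$ on $\partial\mathcal C$, the function $U$ is $G$-Lipschitz on $\mathbb R^p$. By (4), $|U_k-U|\le\sigma$. Hence the measures $\nu=e^{-\beta U}dx$ and $\nu_k=e^{-\beta U_k}dx$ satisfy $e^{-a}\nu\le\nu_k\le e^a\nu$.

Let $\mathcal Z$ be the cube from which the first iterate is drawn. Then

$$
U\le\sigma\text{ on }\mathcal Z,\qquad \operatorname{vol}\mathcal C\le e^H\operatorname{vol}\mathcal Z,\qquad\varepsilon\ge32\sigma(H+1). \tag{9}
$$

**Step 2: The drift.** Fix $s\in[k-1,k]$ and a point $x$ with $U(x)<\varepsilon-2\sigma$. Put $\theta=M_sx$, and $x_\tau=M_\tau^{-1}\theta$ for $\tau\in[k-1,k]$. By (T1),

$$
\|x_\tau-x_{\tau'}\|\le\kappa\|M_{\tau'}x_\tau-M_\tau x_\tau\|,
$$

so this path is continuous. Whenever $x_\tau\in\mathcal C$, both $U(x_\tau)$ and $U(x)$ are within $\sigma$ of $\widehat F_k(\theta)$. Thus $U(x_\tau)$ takes values in $[U(x)-2\sigma,U(x)+2\sigma]\cup\{\varepsilon\}$, and by continuity it never equals $\varepsilon$. Using (T2), we obtain

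$$
x_\tau\in\mathcal C,\qquad|U(x_\tau)-U(x)|\le2\sigma,\qquad\|x_\tau-x_{\tau'}\|\le\kappa v|\tau-\tau'|. \tag{10}
$$

By (T3), the map $N=M_\tau^{-1}M_s$ multiplies volumes by a constant $\chi$. Let $m=\lfloor H\rfloor+1$. Since $2\sigma(m+1)\le\varepsilon$, we may apply (10) $m$ times to get $N^m\mathcal Z\subseteq\mathcal C$. Thus $\chi^m\le e^H$, so $\chi\le e$. Exchanging $s$ and $\tau$ gives $\chi^{-1}\le e$.

Put $E=\{U<\varepsilon/2\}$. A change of variables gives, for $\varphi\ge0$,

$$
\int_E\varphi(Nx)\,\nu(dx)\le e^{2a}\chi^{-1}\int\varphi\,d\nu\le4\int\varphi\,d\nu. \tag{11}
$$

Define $D_kf=f\circ M_k^{-1}M_{k-1}$ on $E$, and $D_kf=f$ elsewhere. By (11), $\|D_k\|^2\le5$.

**Step 3: The walk.** In source coordinates, a proposal is $Y_{k,z}x=M_k^{-1}(M_kx+z)$. This map preserves volume by (T3), and its inverse is $Y_{k,-z}$. For $\|z\|\le r$ it changes $U$ by at most $G\kappa r=\sigma$.

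Let $P_k$ be the lazy Metropolis kernel with these proposals and potential $\beta U_k$. The substitution $(x,z)\mapsto(Y_{k,z}x,-z)$ shows that $P_k$ is reversible for $\nu_k$. Laziness gives $0\preceq P_k\preceq I$.

A proposal changes $U_k$ by at most $3\sigma$, so its acceptance probability lies in $[\frac12e^{-3a},\frac12]\subset[\frac13,\frac12]$. The form $\mathcal E_k(f)$ is half the $\nu_k$-integral of the expected squared increment of $f$. Setting $g_k(x)^2=\mathbb E_Z(f(Y_{k,Z}x)-f(x))^2$, we get

$$
\tfrac17\|g_k\|^2\le\mathcal E_k(f)\le\tfrac13\|g_k\|^2. \tag{12}
$$

We now apply Lemma 2, proved in Appendix C, twice.

- Take $N_\tau=Y_{i,\tau z}$ on $\mathbb R^p$. Its speed is at most $\kappa r$, and it distorts $\nu$ by a factor of at most $e^a$. Squaring the conclusion, averaging over $z$ and using (12) gives $\mathcal E_i\le\Lambda^2\mathcal E_k$.
- Take $N_\tau=M_{k-1+\tau}^{-1}M_{k-1}$ on $E$. By (10) and (11), the hypotheses hold with speed $\kappa v$. This gives $\|D_kf-f\|^2\le\Gamma^2\mathcal E_k(f)$.

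Hence (5) holds.

**Step 4: No escape.** Start a Markov chain from the uniform law $\pi$ on $\mathcal Z$. Apply $D_1$, then $Q_1$ steps of $P_1$, then $D_2$, and so on. There are at most $2Q$ transitions.

The transition operator $A$ up to any given moment is a product as in Lemma 1, possibly empty, followed by some $D_kP_k^q$. Since $\|P_k^q\|^2\le e^{2a}$,

$$
\|A\|^2\le5e^{2a}e^{J+1}\le e^{J+3}.
$$

Let $\mathcal B=\mathcal C\setminus E$. We have $\|d\pi/d\nu\|^2\le e^a/\operatorname{vol}\mathcal Z$ and $\nu(\mathcal B)\le e^{-\beta\varepsilon/2}\operatorname{vol}\mathcal C$. The probability of being in $\mathcal B$ at the given moment is therefore

$$
\int A\mathbf 1_{\mathcal B}\,d\pi\le\Big(e^{J+4}\,e^{H-\beta\varepsilon/2}\Big)^{1/2}\le\frac{\xi}{2Q}.
$$

Here we used $e^{J+4}\le q_J\le Q$ and $\beta\varepsilon/2=2H+2\log(2Q^2/\xi)$. By a union bound, the chain avoids $\mathcal B$ with probability at least $1-\xi$.

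The chain starts in $E$, and each transition changes $U$ by at most $2\sigma<\varepsilon/2$. If it avoids $\mathcal B$, it therefore stays in $E$. In that case $D_k$ is the true change of coordinates, and every proposal lies in $\mathcal C$, where $U_k=\widehat F_k\circ M_k$. Driven by the same randomness, the chain then coincides with Algorithm 1 in source coordinates. Thus $M_{k-1}^{-1}\widehat\theta_k\in E$ for all $k$, and (10) completes the proof. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

**Choice of window.** Let $n$ be the largest window with $n\delta\le\Delta_n$ and $\eta\le\Delta_n$. It exists because $\Delta_1\ge1$. By maximality, either $2n>T$ or one of these two inequalities fails at $2n$. Hence

$$
\Delta_n\le\sqrt2\max\big\{\sqrt{H_0/T},\ (H_0\delta)^{1/3},\ \eta\big\}. \tag{13}
$$

Complete the last epoch by freezing the environment after time $T$. The extra batches affect no deployed model.

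**Accuracy.** The ball $\Theta$ has a $1/(GT)$-net with at most $(3GRT)^p$ points. Apply Hoeffding's inequality and a union bound over this net and the at most $T$ epochs. With probability at least $1-1/T$, every epoch satisfies

$$
\sup_\Theta\Big|\widehat F_k-\frac1n\sum_{t\in\text{epoch }k}L_t\Big|\le\sqrt{\frac{H_0}{2n}}+\frac2T\le3\Delta_n.
$$

Condition on batches for which this holds. For $x\in\mathcal C(h)$ and $s\in[(k-1)n,kn]$, Assumptions 2 and 3 give

$$
|\widehat F_k(M_sx)-L_0(x)|\le3\Delta_n+n\delta+\eta\le5\Delta_n.
$$

Subtracting $L_0(\theta_0)$ from both functions does not affect the walk. So (4) holds for $F=L_0-L_0(\theta_0)$ and the $(\kappa,nv)$-transport $s\mapsto M_{ns}$.

**Regret.** Let $\varepsilon=\widetilde O(Bp\Delta_n)$ be the value in Theorem 1 with $\xi=1/T$. If $5\Delta_n>1$, set $\varepsilon=5\Delta_n$ instead. When $\varepsilon\le h$, Theorem 1 shows that with probability at least $1-2/T$ this base learner has

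$$
M_t^{-1}\theta_t\in\mathcal C(\varepsilon)\quad\text{for all }t\le T.
$$

This proves Corollary 1. On the same event,

$$
L_t(\theta_t)\le L_0(\theta_0)+\varepsilon+\eta\le\inf L_t+\varepsilon+2\eta.
$$

The regret of this base learner is thus at most $T(\varepsilon/h+2\eta)+2$. The same bound holds trivially when $\varepsilon>h$.

With $N$ experts and losses in $[0,1]$, Hedge with rate $\sqrt{8\log N/T}$ has regret at most $\sqrt{(T/2)\log N}$ on every sequence [5, Theorem 2.2]. Here $N\le1+\log_2T$. The weights and base models of round $t$ are independent of $S_t$, so taking expectations replaces $\ell(\cdot;S_t)$ by $L_t$. Together with (13), this gives the regret bound.

**Cost.** A step costs at most $2n$ evaluations of $\ell$. Since $1/\sigma\le\sqrt n$, we have $q_0\le\mathrm{poly}(p,\kappa,G,v)\,n^3$. Using (3) with $K\le2T/n$ and summing over the dyadic windows gives the stated total. ∎

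### A.4 Proof of Proposition 1

Put $M_s(\mathbf W,\zeta)=(\mathbf WA_s^{-1},\zeta)$. The loss depends on $\mathbf W$ and the inputs only through their products, so $L_s\circ M_s=L_0$. The map $M_s$ is linear, which gives (T3), and the bounds on $A_s^{\pm1}$ give (T1). Both (1) and the expected barrier are nonnegative and vanish at $\theta_0$ on the source. Hence $\theta_0$ minimizes $L_0$.

Let $\|\mathbf x\|\le b$ and $\mathbb E\,\mathbf x\mathbf x^\top\succeq\lambda_0I$. The variable $\|\mathbf W\mathbf x\|^2/\|\mathbf W\|_F^2$ lies in $[0,b^2]$ and has mean at least $\lambda_0$. It is therefore at least $\lambda_0/2$ with probability at least $\lambda_0/(2b^2)$.

It follows that the expected barrier is at least $\lambda_0/(2b^2)$ whenever $\|\zeta\|\ge\rho+1$ or $\|\mathbf W\|_F\ge(\rho+1)\sqrt{2/\lambda_0}$. Let $h$ be this level after rescaling, and let $R=\kappa(\rho+1)(1+\sqrt{2/\lambda_0})$. Then $M_s\mathcal C(h)\subseteq\Theta$.

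Let $G$ be a Lipschitz constant of $\ell$ on $\{\|\theta\|\le\kappa R\}$, valid for inputs of norm at most $\kappa b$. Since $L_s(\mathbf W,\zeta)=L_0(\mathbf WA_s,\zeta)$, Assumption 2 holds with $\delta=GR\omega$. Finally, $\|A_s^{-1}-A_{s'}^{-1}\|\le\kappa^2\omega|s-s'|$ gives (T2). ∎

## B Proof of Theorem 3

In each part we bound the expected regret on a random stream. Part (a) adapts the block argument of [4]. The other parts hide a random direction, a standard device in query lower bounds [12, 17].

**Part (a).** Identify $\mathbb R^2$ with $\mathbb C$. Put $n=\lceil\delta^{-2/3}\rceil$ and $b=1/(4\sqrt n)$. A batch is one point $e^{i\phi}$, where $\phi$ has density $(1+b\cos(\phi-\gamma_s))/(2\pi)$. With $\Pi$ the projection onto the unit disk, let

$$
\ell(\theta;e^{i\phi})=\tfrac14\big(1-\langle\Pi\theta,e^{i\phi}\rangle\big)+\tfrac12\min\{1,(|\theta|-1)_+\}.
$$

The first term has mean $\frac14-\frac b8\langle\Pi\theta,e^{i\gamma_s}\rangle$.

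Split time into blocks of length $3n$. In each block, $\gamma_s$ moves linearly from $0$ to $\pm\pi/2$, stays there, and returns, taking $n$ rounds for each phase. The signs are independent and uniform. The loss varies at rate at most $b/n\le\delta$. The assumptions hold with $\theta_0=1$, $M_s$ the rotation by $\gamma_s$, $G=1$, $R=2$, $v=\pi$ and $h=1/2$.

For one sample, the divergence between the two signs satisfies $\mathrm{KL}\le\chi^2\le4b^2$. During the middle phase, at most $2n$ observed samples depend on the current sign. By Pinsker's inequality, the two laws of the history are within $1/2$ in total variation.

The excess loss in such a round is at least $\frac b8(1\mp\operatorname{Im}\Pi\theta_t)$, whose mean is thus at least $b/16$. The AM–GM inequality gives $3n\le2/\delta+4\le T$. Hence the regret is at least $\lfloor T/(3n)\rfloor\, nb/16=\Omega(T\delta^{1/3})$.

**Part (b).** Put $m=\lceil3\log(2pQ)\rceil$ and $k=\min\{\lfloor p/m\rfloor,\lfloor1/(2\eta)\rfloor\}\ge1$. Let $\theta^{(1)},\dots,\theta^{(k)}$ be disjoint groups of $m$ coordinates. Define

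$$
L_s(\theta)=\eta\sum_{i=1}^k\Big[1-c_i(s)\big(1-2\|\theta^{(i)}-w_i(s)\|\big)_+\Big]+\tfrac12\min\{1,(\|\theta\|-\sqrt p)_+\}.
$$

Initially $c_i=1$ and each $w_i$ is a fixed unit vector. The point $\theta_0$ consists of these vectors, padded with zeros.

Treat the groups one at a time. Lower $c_i$ to $0$ at rate $\delta/\eta$. In one unit of time, rotate group $i$ in a plane so that $w_i$ becomes an independent uniform unit vector $w_i'$. Then raise $c_i$ back to $1$ at the same rate.

Let $M_s$ be the accumulated rotation. At most one $c_i$ differs from $1$ at any time, and the loss does not change during rotations. The assumptions therefore hold with $G=2$, $h=1/2$, $R=\sqrt p+1$ and $v=\pi R$. All stages end by time $1/\delta+p\le T/2$.

Consider the null stream in which no $c_i$ is raised again. It does not depend on the $w_i'$. It agrees with the true stream outside the closed set

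$$
\bigcup_i\{\|\theta^{(i)}-w_i'\|\le1/2\}.
$$

A point lies in the $i$-th set only if $\theta^{(i)}$ makes an angle of at most $\pi/6$ with $w_i'$. By Lemma 3, the run on the null stream queries this union with probability at most $kQe^{-3m/8}\le1/2$.

Otherwise the two runs coincide. Every output from time $T/2$ onward then has loss at least $k\eta$, while the minimum is $0$. The regret is at least $k\eta T/4$, as claimed.

**Part (c).** Let $w$ be a uniform unit vector, and write $\theta=cw+y$ with $y\perp w$. Put

$$
\varrho=\min\{\|\theta\|,2\|y\|\},\qquad\Phi(\theta)=cw+\varrho\,y/\|y\|,
$$

with $\Phi(cw)=cw$. As a function of $(c,\|y\|)$, the continuous, piecewise smooth map $\varrho$ satisfies

$$
|\partial_c\varrho|\le1,\qquad \tfrac12\le\partial_{\|y\|}\varrho\le2,\qquad 1\le\varrho/\|y\|\le2.
$$

In cylindrical coordinates, these bounds show that $\Phi$ is a bijection and that $\Phi$ and $\Phi^{-1}$ are $3$-Lipschitz.

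Let $u_s=(4/\eta)\min\{\delta s,1\}$ and $M_s\theta=\Phi^{-1}(\Phi(\theta)+u_sw)$. This map preserves $\varrho$ and adds $u_s$ to $c$. With $\bar c=\operatorname{sign}(c)(|c|-2)_+$, define

$$
L_s(\theta)=\min\big\{1,\ (\varrho-1)_++\tfrac\eta4|\bar c-u_s|\big\},\qquad\theta_0=0.
$$

Each $L_s$ has minimum $0$, and the loss varies at rate at most $\delta$. Since $|\bar c-c|\le2$, we have $|L_s\circ M_s-L_0|\le\eta$. On $\{L_0<1\}$ we have $\|y\|\le\varrho<2$ and $|c|<2+4/\eta$. Thus all assumptions except (T3) hold with $\kappa=9$, $G=3$, $h=1$ and $R=v=12/\eta$.

On the open set $\{\|\theta\|<1\}\cup\{2\|y\|>\|\theta\|\}$, the loss equals the null loss

$$
\min\{1,(\|\theta\|-1)_++\eta u_s/4\},
$$

which does not depend on $w$. A point outside this set makes an angle of at most $\pi/6$ with $w$ or $-w$. By Lemma 3, the true and null runs coincide with probability at least $1-2Qe^{-3p/8}\ge1/2$, with all queries in this set. The null loss is identically $1$ from time $1/\delta\le T/2$ onward. The regret is therefore at least $T/4$.

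**Part (d).** Use the construction of (b) with a single group, depth $1/2$ in place of $\eta$, and $c_1\equiv1$. Perform the rotation during $s\in[0,1]$. Then $L_s\circ M_s=L_0$ exactly, and $L_1=\dots=L_T$, so the total variation is at most $1/2$.

Compare with the null stream whose well is absent from round $1$ onward. As in (b), with probability at least $1/2$ no query meets the new well. Every output then has excess loss at least $1/2$. ∎

## C Technical Lemmas

The first lemma uses $\nu$, $g_k$ and inequality (12) from Appendix A.2.

**Lemma 2.** *Let $\Omega\subseteq\mathbb R^p$ be measurable. Let $N_\tau:\Omega\to\mathbb R^p$, $\tau\in[0,1]$, be measurable maps with $N_0x=x$ and $\|N_\tau x-N_{\tau'}x\|\le w|\tau-\tau'|$, where $w>0$. Suppose that $\int_\Omega\varphi\circ N_\tau\,d\nu\le4\int\varphi\,d\nu$ for all $\tau$ and all $\varphi\ge0$. Then, for every $k$ and $f\in L^2(\nu)$,*

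$$
\|(f\circ N_1-f)\mathbf 1_\Omega\|\le15\,\lceil\kappa pw/r\rceil\,\mathcal E_k(f)^{1/2}.
$$

*Proof.* Suppose $\|x-y\|\le r/(\kappa p)$. Then $\|M_kx-M_ky\|_1\le r/\sqrt p$. The proposal cubes centred at $M_kx$ and $M_ky$ have side $2r/\sqrt p$, so they share at least half of their volume.

For $\theta$ in their intersection,

$$
|f(x)-f(y)|\le|f(x)-f(M_k^{-1}\theta)|+|f(y)-f(M_k^{-1}\theta)|.
$$

Taking root mean squares over the intersection gives

$$
|f(x)-f(y)|\le\sqrt2\,\big(g_k(x)+g_k(y)\big).
$$

Let $m=\lceil\kappa pw/r\rceil$, and apply this to consecutive points of the sequence $N_{i/m}x$, $0\le i\le m$. By hypothesis, $\|(g_k\circ N_\tau)\mathbf 1_\Omega\|\le2\|g_k\|$. The triangle inequality and (12) then give

$$
\|(f\circ N_1-f)\mathbf 1_\Omega\|\le4\sqrt2\,m\|g_k\|\le4\sqrt{14}\,m\,\mathcal E_k(f)^{1/2}.
$$

Since $4\sqrt{14}<15$, the lemma follows. ∎

**Lemma 3** ([1, Lemma 2.2]; see also [21]). *Let $w$ be uniform on the unit sphere of $\mathbb R^m$, let $u$ be a unit vector, and let $0\le c<1$. Then $\Pr(\langle w,u\rangle\ge c)\le e^{-mc^2/2}$. In particular, the angle between $w$ and $u$ is at most $\pi/6$ with probability at most $e^{-3m/8}$.*
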